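# Stable Robustification for Smoothed Online Convex Optimization with Feedback Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how sensitive a robustified online algorithm must be to its machine learning (ML) predictions in Smoothed Online Convex Optimization (SOCO). Robustness-Constrained Learning (RCL) achieves $(1+\lambda)$-competitiveness against an expert by projecting each prediction onto a convex set, a step that has been argued not to make learning harder. We prove that RCL is chaotic even for scalar quadratic costs, and that training a single parameter through it takes $\Theta(T/\epsilon^2)$ samples over a horizon $T$.

We then propose Stable RCL (SRCL), which is $(1+\lambda)$-competitive and exactly follows every prediction sequence that RCL follows at a level $\mu<\lambda$. For affine multi-step memory and arbitrary feedback delay, its Lipschitz constant is $O((\lambda-\mu)^{-1/2})$, independently of the horizon, dimension and delay. This rate is optimal, and it removes $T$ from the sample complexity. With nonlinear memory, exponential sensitivity can be unavoidable.

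## 1 Introduction

This paper concerns ML-augmented algorithms for SOCO, in which an agent pays a hitting cost for each action and a switching cost for changing it. Expert algorithms have worst-case guarantees for this problem [2, 3], while ML models often do better on average. RCL, due to Li, Yang, Wierman and Ren [1], combines the two under multi-step memory and delayed feedback. It projects each prediction onto a set of actions that preserves $(1+\lambda)$-competitiveness against the expert, and it trains the ML model through this projection.

Such training depends on how the actions respond to a change in the predictions. Since convex projections are nonexpansive, [1, Appendix C.2] concludes that robustification cannot increase distances or Rademacher complexity. However, the set used at time $t$ depends on earlier actions, so two ML models are projected onto different sets. This raises a question: *how sensitive must a robustifier be if it leaves safe predictions unchanged?*

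**Contributions.** First, RCL can amplify a perturbation by $2^{\Omega(T)}$. It turns a one-parameter model, learnable from $O(1/\epsilon^2)$ samples, into one that needs $\Theta(T/\epsilon^2)$ (Theorem 4.1). The comparison of complexities in [1] therefore fails, although its competitiveness guarantee is unaffected.

Second, for affine memory we determine the optimal sensitivity as a function of the margin between the guaranteed level $\lambda$ and the level $\mu$ up to which predictions are followed. It is $\Theta((\lambda-\mu)^{-1/2})$, and it is attained by a new algorithm, SRCL (Theorems 4.2 and 4.3). The sample complexity of SRCL is independent of $T$ and logarithmic in the inverse margin (Corollary 4.5).

Finally, the restriction on memory cannot be dropped. One ReLU in the switching cost can force exponential sensitivity on every robustifier, even with a margin (Theorem 4.4).

## 2 Related Work

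Competitive experts for SOCO include ROBD [2] and its extension to delay and nonlinear memory [3]. Tradeoffs between robustness and consistency are studied in [4, 5]. The closest work is [1], whose model and reservation costs we use. Its approach has been extended to networks [6] and to control [7], together with bounds for training through the projection. To our knowledge, these works give neither a sample lower bound nor a valid horizon-free Lipschitz bound for the robustification map.

Pareto-optimal ML-augmented algorithms can be *brittle*, and giving up some consistency can restore smoothness [8, 9]. Those results bound the cost in terms of the prediction error. We bound the change in the whole trajectory between any two prediction sequences. Stability of the predicted quantity under changes of the instance is a different property, studied in [10]. The learnability of predictions is studied in [11].

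Several of our tools have precedents. Extracting bits by repeated folding is standard in lower bounds for recurrent networks [12]. The first stage of SRCL resembles an energy tank in passivity-based control [13]. Its second stage builds a causal contraction that maps one given signal to another, as in time-domain model validation [14]. We analyze it with an energy identity of the kind used for adaptive filters [15] and a small-gain argument.

## 3 Model and Preliminaries

At each time $t=1,\dots,T$, the agent chooses $x_t$ in a closed convex set $\mathcal X\subseteq\mathbb R^n$. It pays $f(x_t,y_t)+d_t(x)$, where $y_t$ is the context and $d_t(x)=\frac12\|x_t-\delta(x_{t-p:t-1})\|^2$. Initial actions are given, and $\mathrm{cost}(x)$ denotes the total cost.

**Assumption 1.** Each $f(\cdot,y)$ is non-negative, $\alpha_h$-strongly convex and $\beta_h$-smooth on $\mathbb R^n$.

**Assumption 2.** The function $\delta$ is $L_i$-Lipschitz in $x_{t-i}\in\mathbb R^n$. We write $\alpha=1+\sum_{i=1}^pL_i$.

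An expert proposes $x_t^\pi\in\mathcal X$ and an ML model proposes $\tilde x_t\in\mathcal X$, each running on its own history. We work with the deviations
$$u_t=\tilde x_t-x_t^\pi,\qquad e_t=x_t-x_t^\pi,$$
which vanish for $t\le0$. For a sequence $e$, let $\|e\|_t^2=\sum_{i\le t}\|e_i\|^2$ and $\|e\|=\|e\|_T$.

### 3.1 Feedback Delay and Reservation Costs

Let $\mathcal D_t\subseteq\{1,\dots,t\}$ index the contexts first revealed at time $t$. Delays are arbitrary. Put $\mathcal A_t=\bigcup_{i\le t}\mathcal D_i$ and $\mathcal B_t=\{1,\dots,t\}\setminus\mathcal A_t$. Fix $\lambda_0>0$, let $\kappa=1+1/\lambda_0$, and define the cost including reservations by
$$C_t(e)=\sum_{\tau\in\mathcal A_t}f(x_\tau,y_\tau)+\sum_{\tau\le t}d_\tau(x)+\frac{\kappa\beta_h}2\sum_{\tau\in\mathcal B_t}\|e_\tau\|^2+G_t(e),$$
$$G_t(e)=\frac{\kappa\alpha}2\sum_{i=0}^{p-1}\Big(\sum_{j>i}L_j\Big)\|e_{t-i}\|^2 .$$
The expert's revealed cost is $\Pi_t=C_t(0)$, with increments $\mathrm{cost}^\pi_t=\Pi_t-\Pi_{t-1}$. For $\lambda>\lambda_0$, RCL projects $\tilde x_t$ onto $\{x_t\in\mathcal X: C_t(e)\le(1+\lambda)\Pi_t\}$.

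### 3.2 Performance Metrics

A *robustifier* is a deterministic rule that chooses $x_t$ from the revealed contexts, $x^\pi_{1:t}$ and $\tilde x_{1:t}$. It is $(1+\lambda)$-*competitive* if $\mathrm{cost}(x)\le(1+\lambda)\mathrm{cost}(x^\pi)$ for all instances and predictions.

**Definition 1 (Faithfulness).** Predictions are $\mu$-*admissible* if $C_t(u)\le(1+\mu)\Pi_t$ for every $t$. A robustifier is $\mu$-*faithful* if $x=\tilde x$ for all $\mu$-admissible predictions.

The admissible predictions are exactly those that RCL with parameter $\mu$ leaves unchanged.

**Definition 2 (Sensitivity).** The sensitivity $\mathrm{Sens}_T$ of a robustifier is the supremum of $\|x-x'\|/\|\tilde x-\tilde x'\|$ over instances of length $T$ and pairs of distinct prediction sequences on the same instance.

For a model with parameter $W$, let $\ell(W,y)=\mathrm{cost}(x)/T$ be the loss after robustification. The *sample complexity* is the least number of i.i.d. instances from which some learner achieves expected excess loss at most $\epsilon$ over the best $W$, for every distribution.

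## 4 SRCL: The Design and Analysis

### 4.1 The Instability of Projection

Our *basic setting* has $\mathcal X=\mathbb R$, $x_0=0$, no delay, $p=1$ and $\delta(x)=x$. Contexts are $y_t=(y_t^0,y_t^1,y_t^2)\in[-1,1]^3$, and
$$f(x,y_t)=\tfrac m2(x-y_t^0)^2,\qquad x_t^\pi=x_{t-1}^\pi+\varsigma(y_t^0-x_{t-1}^\pi),$$
where $m>0$ and $\varsigma\in(0,1]$. These experts include ROBD and the hitting cost minimizer.

**Theorem 4.1 (Chaos in RCL).** Consider the basic setting with the model $\tilde x_t=y_t^1+Wy_t^2$, $W\in[0,1]$. For all $m,\varsigma$ and $\lambda>\lambda_0>0$, there are $c,C>0$ such that RCL has the following properties for $T\ge C$.

1. On some instance, two parameters at distance at most $2^{-cT}$ have losses that differ by at least $c$. Moreover, $\mathrm{Sens}_T\ge2^{cT}$.
2. On some sample of $N\ge cT$ instances, the losses have empirical Rademacher complexity at least $c$, and so do the actions at one fixed time. Without robustification, both complexities are $O(N^{-1/2})$.
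3. For $C/T\le\epsilon\le c$, the sample complexity is $\Theta(T/\epsilon^2)$.

The proof is in Appendix B. The unused budget of RCL acts as a memory cell. Suitable contexts fold and stretch its value, exposing one more bit of $W$ every few rounds. Further contexts turn the exposed bit into a cost difference of order $T$.

### 4.2 Stable Online Algorithm

Two simple remedies fail. Switching to the expert at the first violation is faithful but discontinuous. Projecting onto per-round balls around the expert, as in the analysis of [1], is nonexpansive but not faithful, since it discards saved budget.

We first rewrite admissibility in terms of spending and income. Fix $\lambda_0<\mu<\lambda$ and put
$$\Lambda=\frac{\kappa(\beta_h+\alpha^2)}2,\qquad \chi=\frac{2\Lambda}{\alpha_h},$$
$$\rho_t(e)=\Big(\|e_t\|^2+\frac{(1+\mu)\mathrm{cost}_t^\pi-C_t(e)+C_{t-1}(e)}{\Lambda}\Big)^{1/2}.$$
The radicand is non-negative (Lemma A.1) and known at time $t$. By construction,
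$$(1+\mu)\Pi_t-C_t(e)=\Lambda\big(\|\rho(e)\|_t^2-\|e\|_t^2\big).\tag{1}$$
Thus round $t$ spends $\|e_t\|^2$ and earns $\rho_t(e)^2$.

The difficulty is that correcting a prediction changes later income, which forces further corrections. SRCL treats these two effects in separate stages. It first *throttles* the predictions to fit the income $\rho(u)$ that they would have earned. It then *discounts* the result by a running ratio of actual to promised income.

> **Algorithm 1: Online Optimization with SRCL**
>
> Set $\eta=\frac{\lambda-\mu}{32\lambda\chi^2}$, $\gamma=1+2\eta$, $R_0=s_0=z_0=0$ and $\theta_0=1$. For $t=1,\dots,T$:
>
> 1. Receive the new contexts, $x_t^\pi$ and $\tilde x_t$. If $\Pi_t=0$, overwrite $u_t$ by $0$, play $x_t^\pi$, and go to the next round with the state unchanged.
> 2. Set $a_t=\|u_t\|$, $b_t=\rho_t(u)$, $R_t=R_{t-1}+b_t^2$ and $\bar s_t=s_{t-1}+(1+\eta)b_t^2$.
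> 3. *(Throttle)* Set $\psi_t=\min\{1,\sqrt{\bar s_t/(a_t^2+\eta R_t)}\}$, $v_t=\psi_ta_t$, $c_t=a_t-v_t$ and $s_t=\bar s_t-v_t^2$.
> 4. *(Discount)* Set $\bar z_t=z_{t-1}+\gamma b_t^2+c_t^2$ and $z_t=\bar z_t-v_t^2$. Find $\theta_t\in[0,1]$ such that, with $e_t=\theta_t\psi_tu_t$,
> $$\bar z_t\theta_t=z_{t-1}\theta_{t-1}+\gamma b_tr_t,\qquad r_t=\min\{b_t,\rho_t(e)\}.\tag{2}$$
> 5. Play $x_t=x_t^\pi+e_t$.

Equation (2) has a unique solution, which can be found by bisection. The action lies between $x_t^\pi$ and $\tilde x_t$, so it belongs to $\mathcal X$.

### 4.3 Analysis

**Theorem 4.2 (Stable robustification).** Suppose that $\delta$ is affine and $0<\lambda_0<\mu<\lambda$. For every expert, horizon, dimension, memory length and delay pattern, SRCL is $(1+\lambda)$-competitive and $\mu$-faithful, and
$$\mathrm{Sens}_T\le C\chi^3\sqrt{\frac{\lambda}{\lambda-\mu}},$$
where $C$ is an absolute constant.

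The proof is in Appendix A and has three steps. Strong convexity makes $\rho$ a strict contraction. The throttle has gain $O(\eta^{-1/2})$, but it never sees the actual actions, so this gain is not fed back. The discount is inside the feedback loop, but its gain from actual income is at most $\sqrt\gamma$, which keeps the loop contractive. The term $c_t^2$ in $\bar z_t$ slows the discount after large corrections and prevents the gains of the two stages from multiplying.

The dependence on the margin cannot be improved.

**Theorem 4.3 (Optimality).** In the basic setting, let $0<\lambda_0<\mu\le\lambda$ and $T\ge7$. Every $(1+\lambda)$-competitive, $\mu$-faithful robustifier has
$$\mathrm{Sens}_T\ge c\,\min\Big\{\sqrt{\frac{\mu}{\lambda-\mu}},\ 2^{cT}\Big\},$$
where $c>0$ depends only on $m$ and $\lambda_0$.

Hence the optimal horizon-free sensitivity is $\Theta((\lambda-\mu)^{-1/2})$ as $\mu\uparrow\lambda$. At $\mu=\lambda$, no replacement for the projection can keep both the guarantee and the faithfulness of RCL without being exponentially sensitive.

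**Nonlinear memory.** For competitiveness, RCL needs only the Lipschitz constants of $\delta$. Stability needs more.

**Theorem 4.4 (Nonlinear memory).** Take real actions and contexts, $x_0=0$, no delay, $f(x,y)=\frac12(x-y)^2$ and $\delta(x)=4\max\{-x,0\}$. Let the expert be greedy, so that $x_t^\pi=(y_t+\delta(x_{t-1}^\pi))/2$. If $\lambda_0<\mu\le\lambda$ and $\kappa\lambda^2\le1/30000$, then every $(1+\lambda)$-competitive, $\mu$-faithful robustifier has $\mathrm{Sens}_T\ge2^{\Omega(T)}$.

With the choice $\lambda_0=\sqrt{1+\mu}-1$ of [1], the condition holds whenever $\mu\le\lambda\le\sqrt\mu/400$. In particular, $\lambda/\mu$ can be arbitrarily large.

### 4.4 ML Model Training in SRCL

**Corollary 4.5 (Average cost).** In the setting of Theorem 4.2, suppose that $(1+\lambda)\mathrm{cost}(x^\pi)\le BT$ on all instances. Let $W$ range over a subset of the unit ball of $\mathbb R^d$, and let each $\tilde x_t$ be $L_W$-Lipschitz in $W$. Given $M$ i.i.d. instances, with probability at least $1-\delta_0$, the empirical and expected losses of SRCL differ, uniformly in $W$, by
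$$O\Big(B\sqrt{\frac{d\log(2+\Gamma)+\log(1/\delta_0)}M}\Big),\qquad\Gamma=\mathrm{Sens}_T\,L_W\sqrt{\frac{2(\beta_h+\alpha^2)}B}.$$

For the model of Theorem 4.1, robustification-aware training of SRCL thus needs $O(\epsilon^{-2}\log(2+\frac\lambda{\lambda-\mu}))$ samples, against $\Theta(T/\epsilon^2)$ for RCL. Each algorithm is compared here with its own best parameter.

## 5 Conclusion

Round-by-round projection onto a robust action set can be chaotic, and it can multiply the sample complexity of training by the horizon. For affine memory, any positive margin removes both effects, and SRCL achieves the optimal dependence of sensitivity on that margin.

**Limitations and future work.** We have not optimized the factor $\chi^3$, and Theorem 4.4 covers only small $\lambda$. On predictions that are not $\mu$-admissible, SRCL may cost more than RCL. Our lower bounds are worst-case constructions, and we have not tested how often the instability occurs on real data.

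## Appendix A. Proofs of the Upper Bounds

### A.1 Technical Lemmas

We use the discrete weighted Hardy inequality [16]. If $p_t,m_t\ge0$ and $(\sum_{t\ge\tau}p_t)(\sum_{i\le\tau}m_i^2)\le Q$ for every $\tau$, then every real sequence $\xi$ satisfies
$$\sum_tp_t\Big(\sum_{i\le t}m_i\xi_i\Big)^2\le4Q\|\xi\|^2.\tag{3}$$

The first assertion of the next lemma is the feasibility calculation of [1].

**Lemma A.1.** For every $e$ and $\mu>\lambda_0$, the radicand defining $\rho_t(e)$ is at least $(\mu-\lambda_0)\mathrm{cost}_t^\pi/\Lambda$. If $\delta$ is affine, then
$$\|\rho(e)-\rho(e')\|_t\le k\|e-e'\|_t\quad\text{for all }t,\qquad k=\sqrt{1-1/\chi}.$$

*Proof.* Let $F_t$ be $\Lambda$ times the radicand. Since
$$G_t-G_{t-1}=\frac{\kappa\alpha}2\Big[(\alpha-1)\|e_t\|^2-\sum_iL_i\|e_{t-i}\|^2\Big],$$
we have
$$F_t(e)=(1+\mu)\mathrm{cost}_t^\pi+\Big[\frac{\kappa\alpha}2\Big(\|e_t\|^2+\sum_iL_i\|e_{t-i}\|^2\Big)-d_t(x)\Big]+\sum_{\tau\in\mathcal D_t}\Big[\frac{\kappa\beta_h}2\|e_\tau\|^2-f(x_\tau,y_\tau)\Big].$$
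A non-negative $\beta$-smooth function $g$ satisfies $g(x)\le(1+\lambda_0)g(x')+\frac{\kappa\beta}2\|x-x'\|^2$. Apply this to $f$ and to $\frac12\|\cdot\|^2$, and use
$$\Big(\|e_t\|+\sum_iL_i\|e_{t-i}\|\Big)^2\le\alpha\Big(\|e_t\|^2+\sum_iL_i\|e_{t-i}\|^2\Big).$$
The brackets then sum to at least $-(1+\lambda_0)\mathrm{cost}_t^\pi$, which proves the first assertion.

If $\delta$ is affine, then $d_t$ is convex. Hence $F_t-Q_t$ is concave, where
$$Q_t(h)=\frac{\kappa\alpha}2\Big(\|h_t\|^2+\sum_iL_i\|h_{t-i}\|^2\Big)+\frac{\kappa\beta_h-\alpha_h}2\sum_{\tau\in\mathcal D_t}\|h_\tau\|^2 .$$
Thus, for all real $s$,
$$0\le F_t(e+sh)\le F_t(e)+s\langle\nabla F_t(e),h\rangle+s^2Q_t(h).$$
This forces $\langle\nabla F_t(e),h\rangle^2\le4F_t(e)Q_t(h)$, so $\sqrt{F_t(e+h)}\le\sqrt{F_t(e)}+\sqrt{Q_t(h)}$. By symmetry, $|\rho_t(e+h)-\rho_t(e)|^2\le Q_t(h)/\Lambda$. The sets $\mathcal D_t$ are disjoint, so $\sum_{i\le t}Q_i(h)\le(\Lambda-\alpha_h/2)\|h\|_t^2=\Lambda k^2\|h\|_t^2$. ∎

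By (1), $\Lambda\|\rho(0)\|_t^2=\mu\Pi_t$. If $\Pi_t=0$, admissibility therefore gives $\|u\|_t\le\|\rho(u)\|_t\le k\|u\|_t$, and so $u_{1:t}=0$. The overwriting in Step 1 thus fixes admissible predictions, and it is nonexpansive.

We discard these initial rounds, in which $u_t$, $e_t$ and $\rho_t$ vanish, and renumber. Then $b_1>0$, so $R_t,s_t,z_t>0$ for all $t\ge1$. Write
$$h_t=\eta R_t,\qquad P_t=h_t+\|c\|_t^2,\qquad k_1=k\sqrt\gamma.$$
From the updates and $\eta\le1/(4\chi)$,
$$\|v\|_t^2\le2R_t,\qquad \bar z_t\ge z_t=s_t+P_t\ge P_t,\qquad1-k_1\ge\frac1{4\chi}.\tag{4}$$

After division by $\bar z_t$, the right side of (2) maps $\theta_t\in[0,1]$ into $[0,1]$. Its Lipschitz constant is at most $k\gamma b_tv_t/\bar z_t\le k_1<1$, because $\bar z_t\ge\max\{\gamma b_t^2,v_t^2\}$. So (2) has a unique solution. By induction on $t$, all variables of the algorithm are locally Lipschitz in $u$.

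We move $u$ along a line segment and denote derivatives by dots. All statements about derivatives hold almost everywhere. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree, so either branch of a minimum may be used at a tie. Put $D^2=\|\dot a\|^2+\|\dot b\|^2$, and note that $D^2\le2\|\dot u\|^2$.

**Lemma A.2 (Throttle).** We have $\|\dot v\|^2\le37D^2/\eta$ and
$$|\dot s_t|\le\sum_{i\le t}\big(4b_i|\dot b_i|+2v_i|\dot a_i|\big).\tag{5}$$

*Proof.* Call round $t$ *throttled* if $\bar s_t\le a_t^2+h_t$. In that case
$$(v_t,\sqrt{s_t})=\sqrt{\bar s_t}\,(\sin\phi_t,\cos\phi_t),\qquad\tan\phi_t=a_t/\sqrt{h_t},\tag{6}$$
and $s_t\le h_t$. Otherwise $v_t=a_t$ and $s_t>h_t$.

In a throttled round, differentiating $s_t=\bar s_th_t/(a_t^2+h_t)$ gives
$$|\dot s_t|\le\cos^2\!\phi_t\,|\dot{\bar s}_t|+\sin^2\!\phi_t\,|\dot h_t|+2v_t|\dot a_t|.$$
In any other round, $|\dot s_t|\le|\dot{\bar s}_t|+2v_t|\dot a_t|$. Since $|\dot{\bar s}_t|\le|\dot s_{t-1}|+4b_t|\dot b_t|$ and $|\dot h_t|\le2\sum_{i\le t}b_i|\dot b_i|$, induction proves (5).

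Now let $t$ be throttled, and let $\tau$ be the preceding throttled round, or $0$ if there is none. Put $\Delta=R_t-R_\tau$ and $q_i=\sqrt{s_i}$. If $t>\tau+1$, then $s_\tau\le h_\tau$ and $s_{t-1}>h_{t-1}$ imply $\sum_{\tau<i<t}a_i^2\le\Delta$. This inequality is trivial if $t=\tau+1$. Hence
$$\bar s_t=q_\tau^2+(1+\eta)\Delta-\sum_{\tau<i<t}a_i^2\ \ge\ q_\tau^2+\eta\Delta .$$
Let $D_{\tau,t}^2=\sum_{\tau<i\le t}(\dot a_i^2+\dot b_i^2)$. Differentiating the equality and applying Cauchy–Schwarz twice gives
$$\tfrac14\dot{\bar s}_t^{\,2}\le\big(q_\tau|\dot q_\tau|+\sqrt{5\Delta}\,D_{\tau,t}\big)^2\le\bar s_t\big(\dot q_\tau^2+5D_{\tau,t}^2/\eta\big).$$
Also,
$$\dot\phi_t=\frac{\sqrt{h_t}}{a_t^2+h_t}\Big(\dot a_t-\frac{a_t}{R_t}\sum_{i\le t}b_i\dot b_i\Big).$$
It follows from (6) that
$$\dot v_t^2+\dot q_t^2=\frac{\dot{\bar s}_t^{\,2}}{4\bar s_t}+\bar s_t\dot\phi_t^2\le\dot q_\tau^2+\frac{5D_{\tau,t}^2}\eta+2\dot a_t^2+\frac{2v_t^2}{R_t^2}\Big(\sum_{i\le t}b_i\dot b_i\Big)^2.$$

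Sum this over the throttled rounds. The terms $\dot q^2$ telescope. By (4), for every $j$,
$$\sum_{t\ge j}\frac{v_t^2}{R_t^2}\le\int_0^\infty\frac{dx}{\max\{R_j,x/2\}^2}=\frac4{R_j},$$
so (3) bounds the sum of the last terms by $32\|\dot b\|^2$. In the remaining rounds, $\dot v_t=\dot a_t$. Altogether, $\|\dot v\|^2\le5D^2/\eta+2\|\dot a\|^2+32\|\dot b\|^2\le37D^2/\eta$. ∎

**Lemma A.3 (Energy).** Let $n_t=\sqrt{\gamma b_t^2+c_t^2}$, and suppose that $\bar z_t\varphi_t=z_{t-1}\varphi_{t-1}+n_tg_t$ for all $t$. Define $w_t\ge0$ by
$$w_t^2=z_{t-1}(\varphi_t-\varphi_{t-1})^2+(g_t-n_t\varphi_t)^2.$$
Then, with $v\varphi$ denoting the termwise product,
$$\|v\varphi\|_t^2+\|w\|_t^2\le\|g\|_t^2,\qquad\sqrt{z_{t-1}\bar z_t}\,|\varphi_t-\varphi_{t-1}|=n_tw_t.$$

*Proof.* Since $\bar z_t=z_{t-1}+n_t^2=z_t+v_t^2$, expanding $w_t^2$ gives
$$z_{t-1}\varphi_{t-1}^2+g_t^2=(z_t+v_t^2)\varphi_t^2+w_t^2.$$
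Summing with $z_0=0$ proves the inequality. For the equality, substitute $n_t(g_t-n_t\varphi_t)=z_{t-1}(\varphi_t-\varphi_{t-1})$ into $n_t^2w_t^2$. ∎

### A.2 Proof of Theorem 4.2

In each application of Lemma A.3, the input term vanishes when $n_t=0$, and we then take $g_t=0$.

**Faithfulness.** If $u$ is admissible, then $\|a\|_t^2\le R_t$ for all $t$ by (1). Suppose that $\psi_i=\theta_i=1$ for $i<t$. Then $\bar s_t-a_t^2=(1+\eta)R_t-\|a\|_t^2\ge h_t$, so $\psi_t=1$ and $c_t=0$. Now $\theta_t=1$ solves (2). By induction, $e=u$.

**Competitiveness.** Apply Lemma A.3 to $\varphi=\theta$, for which $|g_t|\le\sqrt\gamma\rho_t(e)$. It gives $\|e\|^2\le\gamma\|\rho(e)\|^2$. By Lemma A.1, $\|\rho(e)\|\le\|\rho(0)\|+k_1\|\rho(e)\|$, so $\Lambda\|\rho(e)\|^2\le16\chi^2\mu\Pi_T$. Then (1) yields
$$C_T(e)\le(1+\mu+32\eta\chi^2\mu)\Pi_T\le(1+\lambda)\Pi_T.$$
Each unrevealed hitting cost is at most its reservation plus $(1+\lambda_0)f(x_\tau^\pi,y_\tau)$. Hence $\mathrm{cost}(x)\le(1+\lambda)\mathrm{cost}(x^\pi)$.

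**Size of the discount.** Apply Lemma A.3 to $\varphi=1-\theta$. Here $n_tg_t=\gamma b_t(b_t-r_t)+c_t^2$, so
$$|g_t|\le\sqrt\gamma\,|\rho_t(u)-\rho_t(e)|+c_t.$$
Since $\|u_t-e_t\|=c_t+v_t\varphi_t$, we obtain
$$\|g\|_t\le k_1\|u-e\|_t+\|c\|_t\le k_1\|g\|_t+2\|c\|_t.$$
Keep the sequence $w$ from this application. By (4),
$$\|w\|_t^2\le64\chi^2P_t,\qquad|\theta_t-\theta_{t-1}|\le\frac{n_tw_t}{\sqrt{z_{t-1}z_t}}\quad(t\ge2).\tag{7}$$

**Sensitivity.** Differentiating (2) gives
$$\bar z_t\dot\theta_t=z_{t-1}\dot\theta_{t-1}+\gamma b_t\dot r_t+\gamma(r_t-2\theta_tb_t)\dot b_t-2\theta_tc_t\dot c_t+\dot z_{t-1}(\theta_{t-1}-\theta_t).$$
By Lemma A.1, $\|\dot r\|\le k\|\dot e\|+\|\dot b\|$. Lemma A.3 with $\varphi=\dot\theta$, together with (7), now gives
$$\|v\dot\theta\|\le k_1\|\dot e\|+3\sqrt\gamma\|\dot b\|+2\|\dot c\|+\Big(\sum_{1\le t<T}p_t\dot z_t^2\Big)^{1/2},\qquad p_t=\frac{w_{t+1}^2}{z_tz_{t+1}}.\tag{8}$$

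To bound the last term, let $O_t=\|w\|_t^2/(64\chi^2)$. For $t\ge\tau$, (4) and (7) give $z_t\ge(P_\tau+O_t)/2$. Therefore
$$\sum_{t\ge\tau}p_t\le256\chi^2\sum_{t\ge\tau}\Big(\frac1{P_\tau+O_t}-\frac1{P_\tau+O_{t+1}}\Big)\le\frac{256\chi^2}{P_\tau}.$$
By (4) and (5),
$$|\dot z_t|\le\sum_{i\le t}\big(6b_i|\dot b_i|+2v_i|\dot a_i|+2c_i|\dot c_i|\big)\le\sum_{i\le t}m_i\xi_i,$$
where $m_i^2=\eta b_i^2+\eta v_i^2+c_i^2$ and $\xi_i^2=(36\dot b_i^2+4\dot a_i^2)/\eta+4\dot c_i^2$.

We have $\sum_{i\le\tau}m_i^2\le3P_\tau$. By Lemma A.2, each of $\|\dot v\|$, $\|\dot c\|$ and $\|\xi\|$ is $O(D/\sqrt\eta)$. So (3) bounds the last term of (8) by $O(\chi D/\sqrt\eta)$.

Finally, $e_t$ has the direction of $u_t$ and length $\theta_tv_t\le\|u_t\|$. Splitting its derivative into tangential and radial parts gives
$$\|\dot e\|\le\|\dot u\|+\|\dot v\|+\|v\dot\theta\|\le k_1\|\dot e\|+O(\chi/\sqrt\eta)\|\dot u\|.$$
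Here each $u_t$ vanishes either on the whole segment or at no more than one point, so zeros do not affect the bound. By (4), $\|\dot e\|=O(\chi^2/\sqrt\eta)\|\dot u\|$. Integrating along the segment and substituting $\eta$ completes the proof. ∎

### A.3 Proof of Corollary 4.5

For every $s>0$, [1, Lemma C.3] states that
$$\mathrm{cost}(x)\le(1+s)\mathrm{cost}(x')+\tfrac{\beta_h+\alpha^2}2(1+\tfrac1s)\|x-x'\|^2.$$
Optimizing $s$ shows that $\sqrt{\mathrm{cost}}$ is $\sqrt{(\beta_h+\alpha^2)/2}$-Lipschitz. By competitiveness, $\ell\in[0,B]$. It follows that $\ell$ is $B\Gamma$-Lipschitz in $W$. The loss class thus has uniform covers of radius $B\epsilon$ and size at most $(1+2\Gamma/\epsilon)^d$. Dudley's entropy integral and McDiarmid's inequality give the bound. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Programming the Budget of RCL

We work in the basic setting. Scaling targets and predictions by a common factor scales the actions of RCL by that factor and the costs by its square. It therefore suffices to use contexts bounded independently of $T$, and to rescale at the end.

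The target $y_t^0$ can make the expert move by any amount $v$, at a cost $c_\pi v^2$, where $c_\pi=\frac12+\frac m2(1/\varsigma-1)^2$. The other two coordinates set the prediction. Define
$$A=\kappa+\frac{m+1}2,\qquad\omega=\frac{\kappa-1/2}A\in(0,1),\qquad\zeta=2\lambda c_\pi A,$$
and call $S=((1+\lambda)\Pi_t-C_t(e))/A$ the *slack*. By (1), the expert's action is always feasible.

A *block* with parameters $U\ge0$ and $\nu\in\mathbb R$ consists of three rounds, starting and ending at $x=x^\pi=0$. The expert moves by $0,A\nu,-A\nu$, and the predicted deviations are $U,0,0$.

In the first round, the constraint of RCL is $e^2\le S$. It plays $e=\min\{U,\sqrt S\}$ and loses slack $e^2$. In the second round it rejoins the expert and gains $\omega e^2+\nu e+\zeta\nu^2/2$. In the third it gains $\zeta\nu^2/2$. The block thus maps $S$ to
$$E_{U,\nu}(S)=S-(1-\omega)e^2+\nu e+\zeta\nu^2,\qquad e=\min\{U,\sqrt S\}.$$
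This is positive for $S>0$, since $4\omega\zeta>1$. It is nondecreasing on $[0,\infty)$ if $\nu\ge0$. Call a finite composition of such maps *realizable*.

**Lemma B.1.** For any $a,b>0$, some nondecreasing realizable map equals $S-a+b$ on $[a,\infty)$. Every positive function on $[1,9]$ of the form $\omega S+\nu\sqrt S+\mathrm{const}$ is the restriction of a realizable map.

*Proof.* If $b\ge a$, use $E_{0,\nu}$. If $\omega a\le b<a$, use $E_{U,0}$ with $U^2=(a-b)/(1-\omega)\le a$. Finitely many such steps reach any $b>0$. For the second assertion, follow $E_{3,\nu}$ by the shift that takes its minimum on $[1,9]$ to the minimum of the desired function. ∎

### B.2 Proof of Theorem 4.1

**Folding.** The map $S\mapsto1+\omega(\sqrt S-2)^2$ sends each of $[1,4]$ and $[4,9]$ monotonically onto $[1,1+\omega]$. For a suitable $\nu>0$, the map $S\mapsto1+\omega(S-1)+\nu(\sqrt S-1)$ sends $[1,1+\omega]$ increasingly onto $[1,9]$. By Lemma B.1, their composition $F$ is realizable on $[1,9]$.

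Let $p_0<4<p_1$ be the two solutions of $F(S)=4$. Then $\Phi=F\circ F$ maps each of the disjoint intervals $I_0=[1,p_0]$ and $I_1=[p_1,9]$ homeomorphically onto $[1,9]$.

**Reflection.** The map $J(S)=4-\omega+\omega(3-\sqrt S)^2$ is realizable and decreasing on $[1,9]$. It fixes $4$ and takes values in $(0,9]$.

**Amplification.** Let $U^2=\min\{p_1,J(p_0)\}\in(4,9]$. Choose $\nu>0$ with $\nu(U-2)=1+(1-\omega)(U^2-4)$. Follow $E_{U,\nu}$ by the shift that takes $E_{U,\nu}(4)$ to $4$. The resulting map $P$ is nondecreasing on $[0,\infty)$, fixes $4$, and equals $S+1$ for $S\ge U^2$.

**Loading.** Let $U_0^2=8/(1-\omega)$. Raise the initial slack to $U_0^2$ with a block $E_{0,\nu}$, apply $E_{WU_0,0}$, and shift. This produces the slack $S(W)=9-8W^2$. Only one prediction depends on $W$, and it is linear in $W$.

For $0\le j<N$ and $\sigma\in\{0,1\}$, the instance $y^{j,\sigma}$ loads $W$, applies $\Phi^j$, applies $J$ if $\sigma=0$, and ends with $P^N$. We insert idle rounds before $P^N$ so that all instances have length $T$. This allows $N=\Theta(T)$. Only finitely many kinds of blocks occur, so the contexts are bounded.

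The cost of RCL is $(1+\lambda)\Pi_T-AS_T$, where $S_T$ is the final slack and $\Pi_T$ does not depend on $W$. The following facts hold.

* Always $0\le S_T\le N+9$.
* If $\Phi^j(S(W))\in I_\sigma$, then $S_T\ge N+4$ on $y^{j,\sigma}$.
* Let $\hat\sigma_j(W)=\mathbf 1\{\Phi^j(S(W))>4\}$. Then $S_T\le4$ on $y^{j,1-\hat\sigma_j(W)}$.
* For every $\sigma\in\{0,1\}^N$, some $W_\sigma$ satisfies $\Phi^j(S(W_\sigma))\in I_{\sigma_j}$ for all $j$.

The first action of the amplification phase is $U$ in the second case and at most $2$ in the third.

**Part 1.** Prescribing the intervals visited at $j=0,\dots,N-2$ defines $2^{N-1}$ disjoint intervals of parameters. One of them has length at most $2^{1-N}$, and it contains parameters that next visit $I_0$ and $I_1$. On $y^{N-1,1}$, their costs differ by at least $AN$, and one action differs by at least $U-2$. Their predictions differ in one round, by at most $U_02^{1-N}$.

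**Part 2.** The parameters $W_\sigma$ shatter $\{y^{j,1}\}_{j<N}$ with a constant margin, both in loss and in the action just described. Without robustification, the action and the loss are polynomials in $W$ of degree at most two with bounded coefficients. Their Rademacher complexities are therefore $O(N^{-1/2})$.

**Part 3, lower bound.** We use Assouad's method. For $\tau\le1/2$ and $\sigma\in\{0,1\}^N$, draw $j$ uniformly. Output $y^{j,\sigma_j}$ with probability $(1+\tau)/2$, and $y^{j,1-\sigma_j}$ otherwise. The parameter $W_\sigma$ has $\mathbb ES_T\ge N(1+\tau)/2$, whereas any $W$ has
$$\mathbb ES_T\le9+N(1+\tau)/2-\tau\,|\{j:\hat\sigma_j(W)\ne\sigma_j\}|.$$
Distributions that differ in one bit have KL divergence at most $4\tau^2/N$. Let $\sigma$ be uniform, and suppose there are at most $N/(8\tau^2)$ samples. By Pinsker's inequality, any learner gets each bit wrong with probability at least $1/4$. For some $\sigma$, its expected excess loss is thus at least $A(\tau N/4-9)/T$ before rescaling. Taking $\tau$ to be a large constant times $\epsilon$ proves the bound $\Omega(T/\epsilon^2)$ in the stated range.

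**Part 3, upper bound.** Fix an instance, and write the constraint at time $t$ as $g_t(x_{1:t})\le0$. The polynomial $g_t$ is quadratic and strictly convex in $x_t$. The projection is characterized by one of two conditions:

* $g_t\le0$ and $x_t=\tilde x_t$; or
* $g_t=0$ and $(\partial g_t/\partial x_t)(\tilde x_t-x_t)\ge0$.

So $\{W:\ell(W,y)>r\}$ is the projection of a set defined by the signs of $O(T)$ polynomials of degree at most two in $T+1$ variables.

The sign conditions of $s$ such polynomials in $k$ variables have at most $2\cdot5^s3^{k-1}$ connected components in total [17]. Our set is therefore a union of $2^{O(T)}$ intervals. Shattering $N'$ instances requires $2^{N'}\le N'2^{O(T)}$, so the pseudo-dimension is $O(T)$. A bounded class of pseudo-dimension $V$ is learnable from $O(V/\epsilon^2)$ samples [18]. ∎

### B.3 Proof of Theorem 4.3

Use the blocks of Appendix B.1 with $\mu$ in place of $\lambda$. The argument is scale invariant. Start with a block $E_{0,\nu}$ of expert cost $1$, which creates the slack $S_0=\mu/A$. Set all later targets to $0$, so that the expert pays nothing more. Let
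$$N=\lfloor(T-4)/3\rfloor,\qquad g=\max\{(\lambda-\mu)/A,\ \omega^NS_0\}.$$

The predictions $u$ continue with $N$ blocks $E_{U_i,0}$, where $U_i^2=\omega^{i-1}S_0$. They then deviate by $4\sqrt{Ag}$ in one round $t^*$, and by $0$ afterwards.

The prefix before $t^*$, extended by zeros, is admissible and leaves the slack $\omega^NS_0$. By faithfulness and causality, the robustifier follows this prefix. Its remaining cost allowance is $\lambda-\mu+A\omega^NS_0\le2Ag$. Hence $\frac{m+1}2e_{t^*}^2\le2Ag$, and $|e_{t^*}|\le2\sqrt{Ag}$.

Suppose that $16Ag\le(1-\omega)S_0$. Obtain $u'$ from $u$ by lowering $U_1$ to $U_1'\ge0$, where $(1-\omega)(U_1^2-U_1'^2)=16Ag$. The saved slack makes all of $u'$ admissible, so $e'_{t^*}=4\sqrt{Ag}$. Since $\|u-u'\|\le16Ag/((1-\omega)\sqrt{S_0})$,
$$\mathrm{Sens}_T\ge\frac{1-\omega}8\sqrt{\frac{S_0}{Ag}}=\frac{1-\omega}{8\sqrt A}\min\Big\{\sqrt{\frac\mu{\lambda-\mu}},\ \omega^{-N/2}\Big\}.$$
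If instead $16Ag>(1-\omega)S_0$, this bound is less than $1$. It then holds because the robustifier fixes two distinct admissible sequences. ∎

### B.4 Proof of Theorem 4.4

Let $E_t=\mathrm{cost}(x_{1:t})-\Pi_t$. We use the identity
$$\tfrac12(x-y)^2+\tfrac12(x-D)^2=\tfrac14(y-D)^2+\Big(x-\frac{y+D}2\Big)^2.\tag{9}$$

**A necessary reserve.** Suppose that $t<T$ and $x_t^\pi\ge0$, and put $D=\delta(x_t)$. The instance could continue with $y_{t+1}=-D/\lambda$, followed by contexts $y_{i+1}=\delta(x_i^\pi)$ on which the expert pays nothing. By (9), the expert then pays $D^2/(4\lambda^2)$ more, and the agent pays at least $(1+\lambda)^2D^2/(4\lambda^2)$ more. Competitiveness therefore requires
$$E_t+\frac{\delta(x_t)^2}{4\lambda}\le\lambda\Pi_t.\tag{10}$$

**Admissible predictions.** Choose $y_1>0$ with $\Pi_1=44\kappa/\mu$, and let $\tilde x_1=x_1^\pi$. Put $\sigma_j=(1+\frac1{25\kappa})^{(j-1)/2}$, so that $\sum_{i<j}\sigma_i^2=25\kappa(\sigma_j^2-1)$. In the $j$-th pair of rounds, set
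$$(y_{2j},y_{2j+1})=(\sigma_j,4\sigma_j),\qquad(\tilde x_{2j},\tilde x_{2j+1})=(-\sigma_j,4\sigma_j).$$
The expert plays $y_t/2$ and pays $\sigma_j^2/4$ and $4\sigma_j^2$. The predictions cost $5\sigma_j^2/2$ and $0$, and their reservation is $10\kappa u_t^2\le40\kappa\sigma_j^2$. Throughout pair $j$,
$$(1+\mu)\Pi_t-C_t(u)\ge44\kappa+\tfrac74\cdot25\kappa(\sigma_j^2-1)-\tfrac94\sigma_j^2-40\kappa\sigma_j^2\ge0.$$
So the robustifier follows $\tilde x$.

**A late start.** Let $j_0$ be the first index with $\sigma_{j_0}^2\ge88/\mu$. In every pair $j\ge j_0$,
$$\Pi_t\le\Pi_1+\tfrac{17}4(25\kappa+1)\sigma_j^2\le111\kappa\sigma_j^2.$$
Let $\tilde x'$ equal $x^\pi$ before pair $j_0$ and $\tilde x$ from then on. The distance $\|\tilde x-\tilde x'\|$ is bounded independently of $T$. Let $x$ be the output on $\tilde x'$. By faithfulness and causality, $x=x^\pi$ before pair $j_0$.

We claim that $E_t\ge y_{t+1}\delta(x_t)/2$ for $2j_0-1\le t<T$. Both sides vanish at $t=2j_0-1$. Suppose that the claim holds at $t-1$, and that $t$ lies in pair $j$. By (9),
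$$E_t\ge E_{t-1}-\frac{y_t\delta(x_{t-1})}2+\Big(x_t-\frac{y_t+\delta(x_{t-1})}2\Big)^2\ge\Big(x_t-\frac{y_t+\delta(x_{t-1})}2\Big)^2.$$
In particular $E_t\ge0$, so (10) gives $\delta(x_t)^2\le444\kappa\lambda^2\sigma_j^2\le\sigma_j^2/64$.

If $x_t\ge0$, then $\delta(x_t)=0$ and the claim holds at $t$. If $x_t<0$, then $E_t\ge y_t^2/4\ge y_{t+1}\delta(x_t)/2$, because $y_{t+1}\le4y_t$ and $\delta(x_t)\le y_t/8$. This proves the claim.

The induction also shows that $x_{2j}\ge-\sigma_j/32$ whenever $j\ge j_0$ and $2j<T$. On the input $\tilde x$, the action in that round is $-\sigma_j$. The two outputs thus differ by at least $31\sigma_j/32$, which for the last such $j$ grows exponentially in $T$. ∎
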